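# Private Data, Public Conclusions, and Learning Traps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short-lived agents take turns estimating the same unknown. Each consults one of finitely many Gaussian sources, whose measurements also depend on unknown confounders. Liang and Mu showed that when signals are scalar and public, learning proceeds at the optimal speed in almost every environment. We show that this fails once a source can deliver several measurements and successors see only the chosen source and the estimate.

Neither friction is harmful alone. With public signals, myopic source choice is efficient in almost every environment. With randomly assigned sources, estimates are asymptotically as informative as signals. Together, the two frictions create traps. In almost every environment in which some source has at least as many measurements as there are unknowns, every sufficiently diffuse prior leads all agents to use a single source, so every gain from combining sources is lost. Under the same conditions, learning is no faster in any equilibrium of a game where signals are public but sources choose what to disclose. For arbitrary environments and Gaussian priors, we show that the speed of learning exists and that long-run attention is self-confirming, and we prove a partial converse.

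## 1 Introduction

People who investigate a question often pass on their conclusion and keep their data. Does this matter when they also decide what to study? Will a community that sees every past conclusion find its way to the best combination of sources?

Existing results suggest that it will. Liang and Mu (2017, 2020) study short-lived agents who choose among scalar Gaussian signals about a payoff-relevant state and several confounders. All realizations are public. They discover *learning traps*, in which the community settles on inferior sources because nobody has an incentive to make better sources interpretable. But their traps need a coincidence: fewer signals than there are unknowns must identify the payoff-relevant state exactly. For almost every choice of coefficients, learning is efficient from every prior. In the herding literature, meanwhile, continuous actions are the standard remedy for the loss of private information (Lee, 1993).

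We combine the two settings. A source delivers a vector of measurements. An agent chooses a source, sees its measurements privately, and announces a real-valued estimate. When sources are scalar, the estimate reveals the signal, and we recover the model of Liang and Mu.

As an illustration, suppose researchers want to know the effect of a drug. They can run a small trial, which also yields good data on which patients tend to seek the drug. Or they can analyze a large observational sample, which is very informative once that selection is understood. A researcher who runs a trial has no use for the selection data, so her estimate does not reflect them. Her successor therefore cannot interpret the observational sample, and runs another trial. The information that would free the community is collected, and discarded, in every period.

Our results show that this outcome needs no coincidence.

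1. *Each friction alone is harmless* (Theorem 1). With public signals, source choice is efficient in almost every environment. With private signals and randomly assigned sources, the speed of learning is the same as if all signals were public.

2. *Together they can destroy all complementarity* (Theorem 2). Suppose one source is strictly best when used alone. This holds for almost every environment in which some source has at least as many measurements as there are unknowns. Then, from every sufficiently diffuse prior, no other source is ever used. Learning is efficient from all priors if and only if combining sources is worthless. For a fixed number of sources with random square Gaussian coefficient matrices, the trap slows learning by a factor proportional to the number of unknowns.

3. *Long-run outcomes are self-confirming* (Theorems 3 and 4). In every environment and from every prior, the speed of learning exists, and long-run attention satisfies a static optimality condition. The strict form of the condition is also sufficient, for an open set of priors, when the sources in use measure non-overlapping sets of directions.

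4. *Strategic sources recreate the trap* (Theorem 5). Liang and Mu (2017) close by asking what information would be supplied by sources that compete for attention. Suppose signals are public but each source may coarsen its own signal. If one source is strictly best when used alone and the prior is diffuse enough, then in every Nash equilibrium learning is no faster than in the trap.

These results connect two lines of work. Models of choice among sources (Sethi and Yildiz, 2016; Liang and Mu, 2017, 2020) emphasize that using a source teaches the community about its confounders. This spillover is why Liang and Mu's traps are exceptional. Models of observational learning (Banerjee, 1992; Bikhchandani, Hirshleifer and Welch, 1992) emphasize that actions reveal only part of what agents know. In our model, an action reveals the agent's entire belief about the payoff-relevant state, but it can omit the spillover.

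## 2 Model

There are $K\ge2$ persistent states $\theta=(\theta_1,\dots,\theta_K)'$. The common prior is Gaussian with positive definite precision matrix $P_0$. Only $\omega=\theta_1$ is payoff-relevant, and the other states are *confounders*.

There are $N\ge 2$ sources. Source $i$ is an $r_i\times K$ matrix $C_i$, and consulting it yields
$$X=C_i\theta+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_{r_i}),$$
with noise independent of $\theta$ and across periods. We write
$$J_i=C_i'C_i,\qquad Q_i(y)=y'J_iy=|C_iy|^2 .$$
An *environment* is a list $(C_1,\dots,C_N)$. "Almost every" refers to Lebesgue measure on the entries, for fixed dimensions. A set of sources is *spanning* if the rows of its matrices span the first coordinate vector $e_1$. We assume that the set $[N]$ of all sources is spanning.

Agents $t=1,2,\dots$ move in order. Agent $t$ sees the sources chosen and the actions taken by all predecessors. She chooses a source $i_t$, observes its signal privately, and takes an action $a_t\in\mathbb R$, with payoff $-(a_t-\omega)^2$. Ties between sources may be broken in any way.

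Let $\tau_t$ be the precision of her final belief about $\omega$, so that her expected loss is $1/\tau_t$. The *speed of learning* is $\lim_t\tau_t/t$. Let $n_i(t)$ be the number of uses of source $i$ through period $t$.

### 2.1 Interpretations and Examples

A source can be read as a study design that records several variables, and an action as the study's headline estimate. The drug example takes the following form.

**Example 1.** The states $\omega$ and $b$ are independent standard normals. The sources are
$$X_1=(\omega+\epsilon,\ \ 10b+\epsilon'),\qquad X_2=10\omega+10b+\epsilon''.$$
Source 1 adds $1$ to the first agent's precision about $\omega$, and source 2 adds $100/101$. She chooses source 1, and her action ignores its second coordinate. The public belief about $b$ is unchanged, so every later agent does the same. The speed is $1$.

By Theorem 1 below, the speed would be about $25.5$ if signals were public. It would also be $25.5$ if signals stayed private and sources were assigned by a fair coin.

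In this example, exact independence keeps actions from revealing anything about $b$. In general actions do reveal something, and the question is whether these leaks accumulate.

## 3 Information Acquisition

Let $H=\{y\in\mathbb R^K:\langle e_1,y\rangle=1\}$. For a positive semidefinite matrix $M$, write $\|y\|_M^2=y'My$ and
$$\tau(M)=\min_{y\in H}\|y\|_M^2 .$$
If $M$ is invertible, then $\tau(M)=1/[M^{-1}]_{11}$ is the precision about $\omega$ of a belief with precision matrix $M$. A vector in $H$ describes a unit change in $\omega$ together with a change in the confounders. The minimizer is the change that is hardest to detect.

A one-dimensional linear summary of source $i$, possibly with added noise, has the form $\langle c,\theta\rangle+\mathcal N(0,1)$ with $c$ in the ellipsoid
$$F_i=\{C_i'u:|u|\le1\}.$$

The next lemma shows that the public belief after period $t$ is Gaussian. We denote its precision matrix by $P_t$, and the minimizer in $\tau(P_t)$ by $y_t$. Let $\Gamma_t$ be the public covariance matrix of $\theta$ conditional on $\omega$. Its first row and column vanish, and its remaining block is the inverse of the confounder block of $P_t$. Set $\tau_0=\tau(P_0)$.

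**Lemma 1.** *If agent $t$ uses source $i$, her gain in precision is*
$$\tau_t-\tau_{t-1}=\min_{y\in H}\Big\{Q_i(y)+\|y-y_{t-1}\|^2_{P_{t-1}}\Big\}=\max_{c\in F_i}\frac{\langle c,y_{t-1}\rangle^2}{1+c'\Gamma_{t-1}c}.\tag{1}$$
*The minimum is attained at $y_t$. The public belief remains Gaussian, with $\tau(P_t)=\tau_t$ and*
$$P_t=P_{t-1}+c_tc_t',\qquad c_t=\frac{J_iy_t}{|C_iy_t|}\in F_i,\tag{2}$$
*where $c_t=0$ if $C_iy_t=0$.*

We call $c_t$ the agent's *report*. Each agent chooses a source that maximizes (1). Her gain is strictly positive (Lemma 2 in Appendix A), so her report is nonzero. For a scalar source this forces $c_tc_t'=J_i$, which is the recursion of Liang and Mu.

## 4 Optimal Benchmark

If sources are sampled with frequencies $\lambda$ and all signals are observed, the relevant speed is
$$v(\lambda)=\tau\Big(\sum_i\lambda_iJ_i\Big).$$
By the minimax theorem, the best speed available from a set $S$ of sources is
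$$v(S)=\max_{\lambda\in\Delta(S)}v(\lambda)=\min_{y\in H}\max_{i\in S}Q_i(y).\tag{3}$$
It is positive exactly when $S$ is spanning. Let $v^*=v([N])$. No sampling rule can beat $v^*$, even with public signals: if $y$ solves (3) for $S=[N]$, then $\tau_t\le\|y\|_{P_0}^2+v^*t$. Learning is *efficient* if its speed is $v^*$.

**Theorem 1.**

*(a) Suppose signals are public and agents choose their sources. If $\sum_{i\in S}J_i$ is invertible for every spanning set $S$, learning is efficient from every prior. This condition holds for almost every environment.*

*(b) Suppose signals are private, and sources are assigned by public, independent draws from a distribution $\lambda$. In every environment and from every prior, the speed is $v(\lambda)$ almost surely.*

Part (a) extends the efficiency result of Liang and Mu to vector signals. Part (b) says that one self-interested estimate per agent suffices, however many confounders there are. In particular, a planner who controls only the choice of sources can attain $v^*$.

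## 5 Main Results

We now return to the model with both private signals and chosen sources. Define the *stand-alone precision* of source $i$ by
$$\alpha_i=\tau(J_i)=v(\{i\}),$$
and let $y^i\in H$ attain it.

**Theorem 2.** *Suppose $\alpha_1>\alpha_j$ for all $j\ne1$.*

*(a) If the prior satisfies*
$$2\|y^j-y^1\|^2_{P_0}+\frac{2Q_1(y^j)}{\alpha_1}\|y^1\|^2_{P_0}<\alpha_1-\alpha_j\quad\text{for all }j\neq1,\tag{4}$$
*then every agent chooses source 1, the speed is $\alpha_1$, and the confounder block of $P_t$ stays bounded. In particular, there is $\sigma^2<\infty$, depending on the environment, such that this happens for every prior with covariance matrix at least $\sigma^2I$.*

*(b) From every prior, $\tau_t\ge\alpha_1t$. Hence the worst speed over priors is exactly $\alpha_1$, and learning is efficient from every prior if and only if $v^*=\alpha_1$.*

Up to relabeling, the hypothesis holds for almost every environment in which some $r_i\ge K$. Such a source almost surely has $\alpha_i>0$, and ties at a positive value are null because $\alpha_i$ scales with the square of $C_i$. When all $J_i$ are invertible, $\alpha_i$ and $y^i$ vary continuously, so (4) survives small changes in both the environment and the prior.

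Under this hypothesis, whenever there is anything to gain from combining sources, a community that starts out sufficiently uncertain gains none of it. The loss can be large in typical environments.

**Corollary 1.** *Fix $N\ge2$. Let each $C_i$ be $K\times K$, with all entries independent standard normals. The speed from sufficiently diffuse priors is the maximum of $N$ independent $\chi^2_1$ variables, whatever the value of $K$. In contrast, $K/3\le v^*\le 2K$ with probability tending to one as $K\to\infty$.*

*Proof.* The number $\alpha_i$ is the squared distance from the first column of $C_i$ to the span of the others, so it is $\chi_1^2$. Stacking the matrices shows in the same way that $\tau(\sum_iJ_i)$ is $\chi^2_{(N-1)K+1}$. Finally, $\tau(\sum_iJ_i)/N\le v^*\le\max_iQ_i(e_1)$, and each $Q_i(e_1)$ is $\chi^2_K$. ∎

We next describe long-run outcomes in arbitrary environments. Fix $\lambda$ with support $S$ and $v(\lambda)>0$, and let $y\in H$ minimize $\sum_i\lambda_iQ_i$. Define
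$$L(\lambda)=\operatorname{span}\{J_iy:i\in S\}.$$
This is the span of the long-run reports. It contains $e_1$, because $\sum_i\lambda_iJ_iy=v(\lambda)e_1$. Any two minimizers $y$ differ by a vector annihilated by every $C_i$ with $i\in S$. So neither $L(\lambda)$ nor the following definition depends on the choice of $y$.

**Definition 1.** The frequency vector $\lambda$ is *self-confirming* if

1. $Q_i(y)=v(\lambda)$ for every $i\in S$; and
2. $\langle c,y\rangle^2\le v(\lambda)$ for every $j\notin S$ and every $c\in F_j\cap L(\lambda)$.

It is *strictly* self-confirming if the inequalities in the second condition are strict.

By (3), the first condition says that $\lambda$ is optimal within its own support, so $v(\lambda)=v(S)$. The second says that no other source looks better when judged only by those of its summaries that the community has learned to interpret.

**Theorem 3.** *In every environment, from every prior, and under any tie-breaking, the speed of learning exists and is positive. Every limit point $\lambda$ of $n(t)/t$ is self-confirming, and the speed equals $v(\lambda)$. In particular, the speed is one of the finitely many numbers $v(S)$.*

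Say that a set of sources is *non-overlapping* if the sum of their row spaces is a direct sum.

**Theorem 4.** *Suppose $\lambda$ is strictly self-confirming and its support $S$ is non-overlapping. Then there is a nonempty open set of priors from which every agent chooses a source in $S$, $n(t)/t\to\lambda$, and the speed is $v(\lambda)$.*

For scalar sources, $L(\lambda)$ is the subspace spanned by $S$, and Definition 1 becomes optimality within that subspace. Theorems 3 and 4 thus extend the two halves of Liang and Mu's characterization to vector signals observed privately.

### 5.1 Proof Sketch for Theorems 2 and 3

With public signals, a set $S$ teaches the community every direction that it measures. Generically this is all of $\mathbb R^K$ as soon as $S$ is spanning. With private signals, each source's long-run report is a single vector, so $L(\lambda)$ has dimension at most $|S|$. A set can therefore identify $\omega$ robustly while leaving most confounders unlearned.

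To prove Theorem 2 we must control the leaks along the way. We track $D_t=\|y_t-y^1\|^2_{P_t}$, which measures how much knowledge of the confounders would help a user of source 1. Any report that reveals something about the confounders reduces $D_t$ by a proportional amount. The total leak over all periods is therefore bounded by a multiple of $D_0$, which is small under a diffuse prior.

For Theorem 3, note that the denominator in (1) penalizes reports that load on unresolved confounders. These penalties converge. We show that the community attains exactly the optimal speed for the penalized sources, and that the reports it keeps using carry no penalty. Definition 1 collects the resulting optimality conditions. The full proofs are in the appendices.

## 6 Special Correlation Structures

Theorem 2 needs a source that identifies $\omega$ by itself. Theorem 4 gives traps without one.

**Corollary 2.** *Suppose every source has $r$ measurements, where $m=K/r$ is an integer and $N\ge m$. For almost every environment, there is a nonempty open set of priors from which only $m$ sources are ever used and the speed is $\max_{|S|=m}v(S)$.*

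*Proof.* Almost surely, any $m$ sources stack to an invertible matrix, and no smaller set is spanning. For $|S|=m$, write $e_1=\sum_{i\in S}C_i'\beta_i$, where every $\beta_i\neq0$. For $\lambda$ with support $S$ we have $1/v(\lambda)=\sum_i|\beta_i|^2/\lambda_i$, so $v(S)=(\sum_i|\beta_i|)^{-2}$. This is strictly increasing in the scale of each member of $S$. By Fubini's theorem, different sets of size $m$ almost surely have different speeds.

Let $S$ be the best of them, with speed $v$, and let $(\lambda,y)$ be a saddle point in (3). Then $\lambda$ has support $S$ and satisfies the first condition of Definition 1. Put $c_i^*=J_iy/\sqrt v\in F_i$, so that $\langle c_i^*,y\rangle=\sqrt v$ and $\sum_i\lambda_ic_i^*=\sqrt v\,e_1$.

Suppose the second condition is not strict. Then there are $j\notin S$ and $c=\sum_{i\in S}a_ic_i^*\in F_j$ with $\sum_ia_i\ge1$. Setting $h=\min_{a_i>0}\lambda_i/a_i$ gives
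$$\sqrt v\,e_1=\sum_{i\in S}(\lambda_i-ha_i)c_i^*+hc .$$
The coefficients are nonnegative, their sum is at most one, and some member of $S$ has coefficient zero. Let $S'$ replace that member by $j$. Taking the inner product with any $\tilde y\in H$ gives $\sqrt v\le\max_{k\in S'}|C_k\tilde y|$. So $v(S')\ge v$, a contradiction. Theorem 4 now applies. ∎

For $r=1$ this outcome is efficient. For larger $r$ it can be arbitrarily inefficient, even next to an environment in which traps are impossible.

**Corollary 3.** *Let $r\ge2$ divide $K$. Take a scalar environment in which every spanning set has at least $K$ members, with optimal speed $v_0$, and append $r-1$ zero rows to each source. For every $\eta>0$, almost every sufficiently nearby environment has $v^*>v_0-\eta$, yet has speed below $\eta$ from a nonempty open set of priors.*

*Proof.* By (3), $v(S)$ is upper semicontinuous in the environment. At the original environment it vanishes whenever $|S|=K/r<K$. At the original optimal frequencies, $\sum_i\lambda_iJ_i$ is invertible, so $v(\lambda)$ is continuous in the environment there. Apply Corollary 2. ∎

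## 7 Information Interventions

Unbiased public information about $\omega$ alone does nothing to break a trap. It adds a multiple of $e_1e_1'$ to $P_t$, which leaves $y_t$, $\Gamma_t$ and every gain in (1) unchanged. A finite amount of data sharing, on the other hand, can remove the inefficiency entirely.

**Proposition 1.** *For every environment there is $\gamma>0$ such that learning is efficient if $\|\Gamma_t\|<\gamma$ at some date. If all $J_i$ are invertible, there is a number $n$, independent of the prior, such that publishing the signals of any $n$ agents makes learning efficient.*

*Proof.* By Lemma 2, the speed is at least $v^*/(1+\kappa\|\Gamma_t\|)$, where $\kappa=\max_i\|J_i\|$. By Theorem 3, it belongs to a finite set that does not depend on the prior. So it equals $v^*$ if $\|\Gamma_t\|$ is small enough. If all $J_i\succeq\rho I$, then after $n$ signals are published, the public belief is Gaussian with precision at least $n\rho I$. Treat this belief as a new prior, for which $\|\Gamma\|\le 1/(n\rho)$. ∎

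Liang and Mu restore efficiency by supplying new signals about the confounders. Proposition 1 works through the same channel, but uses data that the community has already collected.

## 8 Related Literature

The framework, the idea of a learning trap, and optimality within a subspace are due to Liang and Mu (2017, 2020). The exchange argument in Corollary 2 is adapted from Lemma 5 of their 2017 paper. Formula (3) is a form of the duality for optimal designs that goes back to Elfving (1952). The long-run report $J_iy$ corresponds to the efficient score in the presence of nuisance parameters (Neyman, 1959). The use of $D_t$ resembles the standard analysis of proximal algorithms (Rockafellar, 1976), and the term "self-confirming" is borrowed from Fudenberg and Levine (1993).

Mussmann (2026) bounds the inefficiency of myopic design with scalar, fully observed measurements in terms of the largest initial leverage score. The lower bound in our Lemma 2 is of the same kind.

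Slow social learning has been traced to noisy observation of actions (Vives, 1993), coarse actions (Hann-Caruthers, Martynov and Tamuz, 2018), and incomplete networks (Dasaratha and He, 2019). Burguet and Vives (2000), Mueller-Frank and Pai (2016) and Ali (2018) study costly information. None of these frictions is present here. Kearns, Roth and Ryu (2025) study the aggregation of predictions made from exogenously assigned features. Koh and Li (2026) study disclosure when each action generates information only about itself.

## 9 Extensions

**Strategic Sources.** Competition for attention is studied in other settings by Knoepfle (2020) and Liang, Mu and Syrgkanis (2022). Here it can reproduce the trap even when agents share everything they see.

In each period, every source $i$ posts a Gaussian experiment with an information matrix $M$ satisfying $0\preceq M\preceq J_i$. Posts are simultaneous, may be random, and may depend on the public history. Sources have no private information. The agent chooses an experiment that maximizes her precision, and its entire realization becomes public. Source $i$ maximizes its expected long-run share of attention, $\mathbb E[\liminf_t n_i(t)/t]$.

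**Theorem 5.** *Suppose*
$$\alpha_1>\tau(P_0+J_j)-\tau(P_0)\quad\text{for all }j\ne1.\tag{5}$$
*This holds for every sufficiently diffuse prior if $\alpha_1>\alpha_j$ for all $j\neq 1$. Then a Nash equilibrium exists. In every Nash equilibrium, $n_1(t)/t\to1$ and $\limsup_t\tau_t/t\le\alpha_1$ almost surely.*

*Proof.* The right side of (5) is at most $\alpha_j+\|y^j\|^2_{P_0}$, which gives the claim about diffuse priors.

Since $Q_1(y)\ge\alpha_1\langle e_1,y\rangle^2$ for all $y$, source 1 can post $\alpha_1e_1e_1'$ in every period. This offers the gain $\alpha_1$. Accepting it adds a constant to the public quadratic form on $H$, so it leaves the gain from every experiment unchanged. By (5) and induction, source 1 then wins in every period, whatever its rivals do. Any profile in which it uses this strategy is an equilibrium.

It follows that source 1 earns one in every equilibrium, so $n_1(t)/t\to1$ almost surely. The bound on speed follows from $\tau_t\le\|y^1\|^2_{P_0}+\sum_in_i(t)Q_i(y^1)$. ∎

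The leading source can secure its audience by offering an unbiased bottom line and withholding the measurements that would make its rivals useful. By Theorem 1(a), mandatory full disclosure restores efficiency in almost every environment.

**Other Objectives.** Quadratic loss is used in only two ways. Agents strictly prefer a more precise belief about $\omega$, and at each precision their action is a known one-to-one function of their posterior mean. The results hold for any objectives with these two properties.

## 10 Conclusion

With scalar public signals, learning traps require an exact linear dependence among sources. When sources are richer and only conclusions are shared, traps arise on open sets of environments. Whenever one source is strictly best on its own and combining sources has value, they arise from every sufficiently diffuse prior. Removing either friction, private data or free choice of sources, suffices for efficiency in almost every environment, provided that assigned sources are drawn with the optimal frequencies.

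Two questions remain open. We have not determined which self-confirming outcomes with overlapping sources attract an open set of priors, so Theorems 3 and 4 do not amount to a complete classification. Our proofs also use Gaussian beliefs and a common payoff-relevant state, and we do not know how far the results extend beyond that setting.

## A Preliminaries

A squared seminorm attains its minimum on any affine subspace of $\mathbb R^K$. This covers positive semidefinite quadratic forms and finite maxima of them. For $M\succeq0$, a point $y\in H$ attains $\tau(M)$ if and only if $My$ is a multiple of $e_1$. In that case
$$My=\tau(M)e_1,\qquad \|\tilde y\|_M^2=\tau(M)+\|\tilde y-y\|_M^2\quad\text{for all }\tilde y\in H.\tag{6}$$

*Proof of Lemma 1.* Suppose the public belief is Gaussian with mean $\mu$ and precision $P=P_{t-1}$, and that $\tau(P)=\tau_{t-1}$. The agent's posterior has precision matrix $P+J_i$, so $\tau_t=\tau(P+J_i)$. Let $y$ be the minimizer. Applying (6) to $P$ gives the first equality in (1).

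Since $(P+J_i)y=\tau_te_1$, her action is
$$a_t=e_1'(P+J_i)^{-1}(P\mu+C_i'X)=\frac{y'P\mu+\langle C_iy,X\rangle}{\tau_t}.$$
Everything here except $X$ is public. If $C_iy\neq0$, the action is therefore equivalent to the signal $\langle c,\theta\rangle+\mathcal N(0,1)$ with $c=J_iy/|C_iy|$. Otherwise it is uninformative, and we set $c=0$. In both cases $P_t=P+cc'$ and $cc'y=J_iy$. So $P_ty=\tau_te_1$, which shows that $y=y_t$ and $\tau(P_t)=\tau_t$.

For the second equality in (1), put $d=C_iy_{t-1}$ and $\Gamma=\Gamma_{t-1}$. The ridge regression identity and the Cauchy–Schwarz inequality give
$$\min_{w\perp e_1}\big\{|d+C_iw|^2+\|w\|_P^2\big\}=d'(I+C_i\Gamma C_i')^{-1}d=\max_{|u|=1}\frac{\langle u,d\rangle^2}{1+u'C_i\Gamma C_i'u}.$$
Shrinking $u$ cannot raise the last ratio, so we may maximize over $|u|\le1$. ∎

For $\Gamma\succeq0$ define
$$Q_i^\Gamma(y)=\max_{c\in F_i}\frac{\langle c,y\rangle^2}{1+c'\Gamma c},\qquad W(\Gamma)=\min_{y\in H}\max_iQ_i^\Gamma(y).$$
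The preceding display shows that $Q_i^\Gamma$ is a positive semidefinite quadratic form. Let $\kappa=\max_i\|J_i\|$, so that $|c|^2\le\kappa$ on every $F_i$.

**Lemma 2.** *The function $W$ is continuous and weakly decreasing in the matrix order, with $W(0)=v^*$ and $W(\Gamma)\ge v^*/(1+\kappa\|\Gamma\|)$. Whether signals are public or private, an agent $t$ who chooses her source gains at least $W(\Gamma_{t-1})$.*

*Proof.* For $c\in F_i$ we have $1+c'\tilde\Gamma c\le(1+c'\Gamma c)(1+\kappa\|\tilde\Gamma-\Gamma\|)$. Hence $W(\tilde\Gamma)\ge W(\Gamma)/(1+\kappa\|\tilde\Gamma-\Gamma\|)$. Together with (3), this gives continuity and the lower bound. Monotonicity is immediate. Formula (1) holds for any Gaussian public belief, and shows that the best gain is $\max_iQ_i^{\Gamma_{t-1}}(y_{t-1})\ge W(\Gamma_{t-1})$. ∎

Since $P_t$ increases, $\Gamma_t$ decreases to a limit $\Gamma_\infty$. Below we write $g_t=\tau_t-\tau_{t-1}$.

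## B Proof of Theorem 1

**Part (a).** By Lemma 2, $g_t\ge W(\Gamma_0)>0$, so $\tau_t\to\infty$. Let $S$ be the set of sources used infinitely often. If $S$ were not spanning, some $y\in H$ would satisfy $C_iy=0$ for all $i\in S$, and $\tau_t\le\|y\|_{P_t}^2$ would be bounded. So $S$ is spanning and $\sum_{i\in S}J_i$ is invertible.

With public signals $P_t=P_0+\sum_in_i(t)J_i$, so $\Gamma_t\to0$. Lemma 2 gives $\liminf_t g_t\ge v^*$. The matching upper bound is in Section 4.

For the last claim, a set with fewer than $K$ rows in total is almost surely not spanning. A set with at least $K$ rows almost surely has rank $K$.

**Part (b).** Let $y$ minimize $\sum_i\lambda_iQ_i$ on $H$. Since $c_sc_s'\preceq J_{i_s}$, we have $\tau_t\le\|y\|^2_{P_0}+\sum_{s\le t}Q_{i_s}(y)$. The strong law gives $\limsup_t\tau_t/t\le v(\lambda)$.

For the lower bound, we first show that $y_t$ moves slowly. By (2) and (6),
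$$P_{t-1}(y_t-y_{t-1})=g_te_1-\langle c_t,y_t\rangle c_t .$$
Multiply by $\Gamma_{t-1}$, using $\Gamma_{t-1}e_1=0$ and $\Gamma_{t-1}P_{t-1}w=w$ for $w\perp e_1$. This gives $y_t-y_{t-1}=-\langle c_t,y_t\rangle\Gamma_{t-1}c_t$. By Lemma 1, $\langle c_t,y_t\rangle^2=Q_{i_t}(y_t)\le g_t$. Therefore
$$|y_t-y_{t-1}|\le\eta_t\sqrt{g_t},\qquad \eta_t:=|\Gamma_{t-1}c_t| .$$
The Sherman–Morrison formula gives $\operatorname{tr}(\Gamma_{t-1}-\Gamma_t)=\eta_t^2/(1+c_t'\Gamma_{t-1}c_t)$. The denominator is bounded and $\Gamma_t$ converges, so $\eta_t\to0$.

Now fix $n$ and consider the block of periods $t+1,\dots,t+n$. Let $f$ be the frequency vector of sources in the block, let $U=\tau_{t+n}-\tau_t$, and let $\bar\eta_t=\sup_{s>t}\eta_s$. For $s$ in the block,
$$|C_{i_s}y_t|\le|C_{i_s}y_s|+\sqrt\kappa\,|y_s-y_t|\le\sqrt{g_s}+\bar\eta_t\sqrt{\kappa nU}.$$
By Minkowski's inequality,
$$n\,v(f)\le\sum_{s=t+1}^{t+n}Q_{i_s}(y_t)\le U\big(1+n\sqrt\kappa\,\bar\eta_t\big)^2 .$$
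Consecutive blocks have independent, identically distributed frequency vectors. Since $\bar\eta_t\to0$ and $\tau_t$ is monotone, the strong law gives $\liminf_t\tau_t/t\ge\mathbb E\,v(f)$ almost surely. Finally, $v(f)\ge v(\lambda)\min_{i:\lambda_i>0}f_i/\lambda_i$, and the expectation of this minimum tends to one as $n\to\infty$. ∎

## C Proof of Theorem 2

By (1), source 1 always offers a gain of at least $\min_HQ_1=\alpha_1>0$. This proves the inequality in (b). The rest of (b) follows from (a).

For (a), let $u^1=C_1y^1/\sqrt{\alpha_1}$. This is a unit vector, and $C_1'u^1=\sqrt{\alpha_1}\,e_1$ by (6). Suppose that agents $1,\dots,t$ have chosen source 1, where $t\ge0$. Each of their reports is $C_1'$ times a unit vector, so we can write
$$c_s=C_1'(\sigma_su^1+\zeta_s),\qquad \zeta_s\perp u^1,\quad\sigma_s^2+|\zeta_s|^2=1 .$$
It follows that
$$\langle c_s,y^1\rangle^2=\alpha_1(1-|\zeta_s|^2),\qquad \langle c_s,w\rangle^2=\langle\zeta_s,C_1w\rangle^2\le|\zeta_s|^2Q_1(w)\quad\text{for }w\perp e_1.\tag{7}$$

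By (6), $D_s:=\|y^1-y_s\|_{P_s}^2=\|y^1\|_{P_s}^2-\tau_s$. Since $g_s\ge\alpha_1$,
$$D_s-D_{s-1}=\langle c_s,y^1\rangle^2-g_s\le-\alpha_1|\zeta_s|^2 .$$
Hence $D_t+\alpha_1\sum_{s\le t}|\zeta_s|^2\le D_0\le\|y^1\|^2_{P_0}$. Combining this with (7),
$$\|w\|_{P_t}^2\le\|w\|_{P_0}^2+\frac{Q_1(w)}{\alpha_1}D_0\quad\text{for all }w\perp e_1.\tag{8}$$

Now take $j\ne1$ and put $w=y^j-y^1$. By (6), $Q_1(y^j)=\alpha_1+Q_1(w)$. Using $y^j$ as a test point in (1), the gain that source $j$ offers agent $t+1$ is at most
$$\alpha_j+\|y^j-y_t\|^2_{P_t}\le\alpha_j+2\|w\|_{P_t}^2+2D_t\le\alpha_j+2\|w\|^2_{P_0}+\frac{2Q_1(y^j)}{\alpha_1}D_0 .$$
By (4), this is less than $\alpha_1$. So agent $t+1$ chooses source 1, and by induction all agents do.

Therefore $\tau_t\le\|y^1\|^2_{P_0}+\alpha_1t$, and the speed is $\alpha_1$. Inequality (8) bounds the confounder block of $P_t$. Finally, if $P_0\preceq\sigma^{-2}I$, the left side of (4) is at most $\sigma^{-2}$ times a constant that depends only on the environment. ∎

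## D Proof of Theorem 3

### D.1 The Speed

Write $\Gamma=\Gamma_\infty$ and $v=W(\Gamma)>0$, and let $y^*\in H$ attain $W(\Gamma)$. Thus
$$\langle c,y^*\rangle^2\le v(1+c'\Gamma c)\quad\text{for all }i\text{ and all }c\in F_i.\tag{9}$$
Since $\Gamma\preceq\Gamma_t$,
$$\sum_{s\le t}c_s'\Gamma c_s\le\operatorname{tr}(\Gamma P_t)\le\operatorname{tr}(\Gamma_tP_t)=K-1.\tag{10}$$
Let $d_s\ge0$ be the slack in (9) at $c=c_s$. Then
$$\tau_t\le\|y^*\|_{P_t}^2\le\|y^*\|^2_{P_0}+v(t+K-1)-\sum_{s\le t}d_s .$$
On the other hand, Lemma 2 gives $g_t\ge W(\Gamma_{t-1})\to v$. Therefore
$$\frac{\tau_t}{t}\to v,\qquad\frac1t\sum_{s\le t}d_s\to0.\tag{11}$$

### D.2 Limit Points

Suppose $n(t)/t\to\lambda$ along a subsequence. Pass to a further subsequence along which the empirical distribution of $(i_s,c_s)_{s\le t}$ converges weakly to a measure $\nu$ on the compact set $\{(i,c):c\in F_i\}$. By (10) and (11), $\nu$-almost every $(i,c)$ satisfies $\Gamma c=0$ and $\langle c,y^*\rangle^2=v$.

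Fix such a pair, changing the sign of $c$ if necessary so that $\langle c,y^*\rangle=\sqrt v$. For $\tilde c\in F_i$ and $h\in(0,1)$, apply (9) to $(1-h)c+h\tilde c\in F_i$:
$$\big(\sqrt v+h\langle\tilde c-c,y^*\rangle\big)^2\le v\,(1+h^2\,\tilde c'\Gamma\tilde c).$$
Letting $h\to0$ shows that $c$ maximizes $\langle\cdot,y^*\rangle$ on $F_i$. By Cauchy–Schwarz, $Q_i(y^*)=v$ and $c=J_iy^*/\sqrt v$.

It follows that $Q_i(y^*)=v$ and $\Gamma J_iy^*=0$ whenever $\lambda_i>0$. It also follows that, along the subsequence,
$$\frac{P_t}{t}\to M:=\frac1v\sum_i\lambda_i(J_iy^*)(J_iy^*)' .$$
For every $y\in H$ we have $\|y\|_M^2\ge\lim\tau_t/t=v=\|y^*\|_M^2$. So (6) gives $My^*=ve_1$, that is,
$$\sum_i\lambda_iJ_iy^*=ve_1 .$$
Hence $y^*$ minimizes $\sum_i\lambda_iQ_i$ on $H$, $v(\lambda)=v$, and the first condition of Definition 1 holds. Since $L(\lambda)\subseteq\ker\Gamma$, the second condition follows from (9). ∎

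## E Proof of Theorem 4

### E.1 Coordinates

Let $S=\{1,\dots,m\}$ and $v=v(\lambda)$, and let $y^*$ minimize $\sum_i\lambda_iQ_i$ on $H$. For $i\in S$, choose an orthonormal basis of the column space of $C_i$ whose first element is $C_iy^*/\sqrt v$. Applying $C_i'$ gives a basis of the row space of $C_i$. Its first element is $c_i^*=J_iy^*/\sqrt v$, and its other elements are orthogonal to $y^*$.

Because $S$ is non-overlapping, these bases are jointly linearly independent. Complete them to a basis of $\mathbb R^K$ using vectors orthogonal to $y^*$. This is possible because multiples of $c_1^*$ can be subtracted from any added vector.

As coordinates for $y$, use its inner products with the basis vectors, divided by $\sqrt v$. Let $p_i$ be the coordinate for $c_i^*$. Let $z$ collect all other coordinates, with $z^i$ the block belonging to source $i$. Divide all quadratic forms and precisions by $v$. Since $\sum_i\lambda_ic_i^*=\sqrt v\,e_1$, we obtain
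$$Q_i(y)=p_i^2+|z^i|^2\ \ (i\in S),\qquad H=\{\langle\lambda,p\rangle=1\},\qquad y^*=(\mathbf 1,0).$$

Write $y_t=(p_t,z_t)$, $x_t=p_t-\mathbf 1$, and
$$\|y\|_{P_t}^2=p'A_tp+2z'G_tp+z'B_tz,\qquad \tilde A_t=A_t-G_t'B_t^{-1}G_t .$$
The minimum of this form over $z$ is $p'\tilde A_tp$. The first-order conditions for $y_t$ are
$$A_tp_t+G_t'z_t=\tau_t\lambda,\qquad G_tp_t+B_tz_t=0.\tag{12}$$
By (2), using $i\in S$ in period $t$ adds $(\sigma_tp_i+\langle\zeta_t,z^i\rangle)^2$ to the form, where $(\sigma_t,\zeta_t)$ is the unit vector in the direction of $(p_{t,i},z_t^i)$. We regard $\zeta_t$ as a $z$-vector supported on block $i$.

Next consider $j\notin S$, and write $L=L(\lambda)$. In the original coordinates, the distance from $C_jy^*$ to the subspace $C_jL^\perp$ is the maximum of $\langle u,C_jy^*\rangle$ over $|u|\le1$ with $C_j'u\in L$. Thus
$$\min_{w\in L^\perp}Q_j(y^*+w)=\max_{c\in F_j\cap L}\langle c,y^*\rangle^2 .$$
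In the new coordinates $L^\perp=\{p=0\}$. Since $\lambda$ is strictly self-confirming, there is a $z$-vector $w^j$ with
$$Q_j(\mathbf 1,w^j)<1.\tag{13}$$

We will choose $\varepsilon\le1/4$ small and then $T$ large. Consider the open set of priors with
$$\|A_0-T\operatorname{diag}(\lambda)\|<1,\qquad\|G_0\|<\varepsilon,\qquad\varepsilon I\prec B_0\prec2\varepsilon I .$$
These matrices are positive definite for large $T$. We prove the following statement by induction:

> $\mathrm I(t)$: agents $1,\dots,t$ choose from $S$, and $\|G_s\|\le2$ for all $s\le t$.

It holds for $t=0$. In E.2–E.4, assume $\mathrm I(t)$ and let $s\le t$.

### E.2 The Sources in $S$ Stay Balanced

In this step, $C$ denotes constants that may depend on $\varepsilon$ and $\lambda$, but not on $T$ or $t$. Let $\ell=\min_{i\in S}\lambda_i$.

We have $\|G_s'B_s^{-1}G_s\|\le4/\varepsilon$. So $\tilde A_0\succeq(T-C)\operatorname{diag}(\lambda)$, and $\tau_0\ge T-C$ by Jensen's inequality.

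Evaluate the form at the point of $H$ whose only nonzero coordinate is $p_i=1/\lambda_i$. This gives $[A_s]_{ii}\ge\ell^2\tau_s$. The off-diagonal entries of $A_s$ never change. For large $T$ it follows that
$$\tilde A_s\succeq(\ell^2\tau_s-C)I\succeq\gamma_s^{-1}I,\qquad\gamma_s:=\frac{2}{\ell^2\tau_s}\le\varepsilon .$$

By (1), source $i\in S$ offers agent $s+1$ a gain of at least
$$\min_{d\in\mathbb R}\big\{(p_{s,i}+d)^2+d^2/\gamma_s\big\}=\frac{p_{s,i}^2}{1+\gamma_s}.$$
Since $\langle\lambda,x_s\rangle=0$, some $i\in S$ has $x_{s,i}\ge a|x_s|$, where $a=\ell/\sqrt m$. The best source in $S$ therefore offers at least
$$1-\gamma_s+a|x_s|.\tag{14}$$
In particular $\tau_s\ge(T+s)/2$ and $\gamma_s\le C/(T+s)$.

Let $D_s=\|y_s-y^*\|^2_{P_s}=\|y^*\|^2_{P_s}-\tau_s$. Then $D_s\ge|x_s|^2/\gamma_s$. Also $D_0\le C$, because $\|y^*\|^2_{P_0}\le T+m$. Each report from $S$ adds at most one to $\|y^*\|^2_{P_s}$. By (14),
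$$D_s+a\sum_{u<s}|x_u|\le D_0+\sum_{u<s}\gamma_u\le C\big(1+\log(1+s/T)\big).$$
Consider the periods $s\le t$ with $2^kT\le T+s<2^{k+1}T$. In each of them $|x_s|\le C\sqrt{(k+1)/(2^kT)}$, and the sum of $|x_s|$ over them is at most $C(k+1)$. Hence, for large $T$,
$$\sum_{s\le t}|x_s|^2\le\frac{C}{\sqrt T}\sum_{k\ge0}(k+1)^{3/2}2^{-k/2}\le\varepsilon^3.\tag{15}$$
In particular, $p_{s,i}\ge3/4$ for all $i\in S$.

### E.3 Leaks Are Summable

From here on, the constants in $O(\varepsilon)$ depend only on the environment and $\lambda$. Put $h_s=G_s\mathbf 1$ and $E_s=h_s'B_s^{-1}h_s$. Then $h_s-h_{s-1}=\sigma_s\zeta_s$. By (12),
$$B_s^{-1}h_s=-z_s-B_s^{-1}G_sx_s.\tag{16}$$
Since $B_{s-1}^{-1}\succeq B_s^{-1}$, convexity gives
$$E_{s-1}\ge h_{s-1}'B_s^{-1}h_{s-1}\ge E_s-2\sigma_s\zeta_s'B_s^{-1}h_s .$$
The definition of $(\sigma_s,\zeta_s)$ gives $\sigma_s\langle\zeta_s,z_s\rangle=p_{s,i_s}|\zeta_s|^2$. Using (16) and $\|B_s^{-1}G_s\|\le2/\varepsilon$, we obtain
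$$E_s-E_{s-1}\le-\tfrac32|\zeta_s|^2+\frac4\varepsilon|\zeta_s||x_s|\le-|\zeta_s|^2+\frac{8}{\varepsilon^2}|x_s|^2 .$$
Sum over $s$, and use (15) and $E_0\le m\varepsilon$:
$$E_t+\sum_{s\le t}|\zeta_s|^2\le(m+8)\varepsilon.\tag{17}$$
Therefore $\|B_t\|=O(\varepsilon)$ and $|h_t|\le(\|B_t\|E_t)^{1/2}=O(\varepsilon)$.

Column $i$ of $G_t-G_0$ is supported on block $i$. These blocks are disjoint, so the Frobenius norm of $G_t-G_0$ equals $|h_t-h_0|$. Thus $\|G_t\|=O(\varepsilon)$, which is at most one for small $\varepsilon$.

### E.4 No Outside Source Is Chosen

By (15)–(17),
$$z_t'B_tz_t\le2E_t+2x_t'G_t'B_t^{-1}G_tx_t=O(\varepsilon).$$
For $j\notin S$, use $(p_t,w^j)\in H$ as a test point in (1). Source $j$ offers agent $t+1$ at most
$$Q_j(p_t,w^j)+(w^j-z_t)'B_t(w^j-z_t)\le Q_j(\mathbf 1,w^j)+O(\varepsilon).$$
By (14), some source in $S$ offers at least $1-\varepsilon$. By (13), agent $t+1$ chooses from $S$ if $\varepsilon$ is small. Then $\|G_{t+1}\|\le\|G_t\|+1\le2$, which proves $\mathrm I(t+1)$. The choices of $\varepsilon$ and $T$ did not depend on $t$, so the induction is complete.

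### E.5 Speed and Frequencies

Bound (14) and the inequality $\tau_t\le\|y^*\|^2_{P_0}+t$ give $\tau_t/t\to1$. In the original units, the speed is $v$.

By (15), $p_t\to\mathbf 1$. By (17), $[A_t]_{ii}-n_i(t)$ is bounded. The off-diagonal entries of $A_t$ and the vector $G_t'z_t$ are bounded as well. So the first equation in (12) shows that $n_i(t)\,p_{t,i}-\tau_t\lambda_i$ is bounded. Dividing by $t$ gives $n_i(t)/t\to\lambda_i$. ∎
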